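# The Asymptotic Price of Not Normalising Feature Vectors in Regularised Linear Classification

Claude

*Autonomous unpublished manuscript*

Abstract—**Herbrich and Graepel recommended training support vector machines (SVMs) on normalised feature vectors. We determine the worst-case cost of ignoring this advice. Consider linear classifiers without offset and $m$ examples from a distribution that is separable with normalised margin $\Gamma$. Let the lengths of the feature vectors vary by a factor of at most $\kappa$, and put $M=m\Gamma^2$. After normalisation the SVM has expected error at most $1/M$. Without normalisation, we show that the best worst-case expected error of quadratically regularised loss minimisation is asymptotic to $\kappa/(4M)$ if $\kappa\le 2\sqrt M$, and to $1/\sqrt M-1/\kappa$ otherwise. The optimum is over all loss functions fixed in advance, convex or not, and the limit is $\Gamma\to0$ and $\kappa,M\to\infty$ in sufficiently high dimension. The same formula holds for convex, permutation-invariant functions of the margins, even if they are tuned with knowledge of the distribution. Each hard distribution uses only two lengths, and a truncated logarithmic loss attains the bound. We also give a distribution on which normalisation is harmful, so the recommendation does not hold for every distribution individually.**

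Index Terms—**Analytic Centre Machine, Generalisation Error Bound, Leave-One-Out Error, Linear Classifiers, Loss Functions, Minimax Lower Bound, Normalised Margin, Support Vector Machine**

## I. Introduction

The decision of a linear classifier without offset depends only on the direction of a feature vector. Most training algorithms, including the *support vector machine* (SVM) [1], also respond to its length. Herbrich and Graepel [2] proved a PAC-Bayesian error bound in terms of the *normalised margin*, which ignores lengths. They concluded that feature vectors should be scaled to unit length before an SVM is trained, and supported this by experiments with polynomial kernels. Normalised feature spaces and margins were studied further in [3], [4].

The theory of the classical margin has since become tight up to constants, both for all large margin classifiers [5], [6] and for the SVM. For the latter, Hanneke and Kontorovich [7] recently proved that the error is $O((\varsigma^2/\gamma^2+\ln(1/\delta))/m)$ with probability $1-\delta$, where $\varsigma$ is the radius of the $m$ training examples and $\gamma$ is their margin. Suppose that the normalised margin is $\Gamma$ and that the lengths vary by a factor $\kappa$, and write $M:=m\Gamma^2$. Then the radius-margin bound is of order $1/M$ with normalisation and $\kappa^2/M$ without it.

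A comparison of two upper bounds, however, does not show that normalisation is needed. Nor does it exclude that another loss function would serve the same purpose. The *analytic centre machine* [8], for example, uses a logarithmic loss and is entirely insensitive to lengths.

Lower bounds that cover whole families of loss functions are known for *non-separable* data [9], [10], [11]. They concern errors that persist with unlimited data, whereas our question concerns the rate of learning on separable data. Closer to our construction are two observations on high-dimensional data. Unequal class variances or sample sizes can lead the SVM to assign all new points to one class [12], and a minimum norm classifier may memorise a minority group instead of learning it [13]. We use the second mechanism. We are not aware of an earlier lower bound in terms of $\kappa$ and $\Gamma$ that applies to all loss functions.

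Our main result is the minimax expected error of regularised learning without normalisation, including its leading constant. As $\Gamma\to0$ and $\kappa,M\to\infty$, in sufficiently high dimension, this error is asymptotic to

$$\Psi:=\max_{0\le\theta\le1}\left(\frac{\theta}{\sqrt M}-\frac{\theta^2}{\kappa}\right)=\begin{cases}\dfrac{\kappa}{4M}&\text{if }\kappa\le2\sqrt M,\\[2mm] \dfrac1{\sqrt M}-\dfrac1\kappa&\text{if }\kappa\ge2\sqrt M.\end{cases}\tag{1}$$

The result covers every fixed loss function with a quadratic regulariser. It also covers every convex symmetric function of the margins with any non-decreasing penalty on the norm, however these are tuned. The true cost of unequal lengths is thus linear in $\kappa$ at first, and for large $\kappa$ it turns the rate $1/M$ into $1/\sqrt M$. The matching upper bound rests on the leave-one-out inequality of Jaakkola and Haussler [14] and Zhang [15].

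Section II fixes the setting and the two families of algorithms, and Section III collects two facts about expansion coefficients. Section IV states the main result and derives it from three theorems proved in the appendix. Section V treats particular algorithms, polynomial kernels, and a case in which normalisation does harm.

Vectors are written in bold, $\mathbf e_1,\dots,\mathbf e_n$ is the standard basis of $\ell_2^n$, and $w_k:=\langle\mathbf w,\mathbf e_k\rangle$. The subdifferential of a convex function $\ell$ is $\partial\ell$.

## II. A Classical Margin Bound

Let $\boldsymbol z=((\mathbf x_1,y_1),\dots,(\mathbf x_m,y_m))$ be drawn i.i.d. from a distribution $\mathbf P$ on $\ell_2^n\times\{-1,+1\}$. The *margins* and the *generalisation error* of a weight vector $\mathbf w\in\ell_2^n$ are

$$v_i(\mathbf w):=y_i\langle\mathbf w,\mathbf x_i\rangle,\qquad R[\mathbf w]:=\mathbf P\left(y\langle\mathbf w,\mathbf x\rangle\le0\right).$$

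We write $\mathbf v(\mathbf w)$ for the vector of all $m$ margins. For $0<\Gamma\le1\le\kappa$ let $\mathcal P(\Gamma,\kappa)$ be the set of distributions for which there is a unit vector $\mathbf w^*$ such that, almost surely,

$$y\langle\mathbf w^*,\mathbf x\rangle\ge\Gamma\|\mathbf x\|\qquad\text{and}\qquad 1/\kappa\le\|\mathbf x\|\le1 .$$

Thus $\mathbf w^*$ has normalised margin at least $\Gamma$, in the sense of [2], on almost every sample. The upper limit $1$ merely fixes the unit of length.

The hard margin SVM returns the shortest $\mathbf w$ whose margins are all at least $1$. The following bound goes back to Vapnik and Chervonenkis (see [1]).

**Theorem 1.** *Suppose that $\|\mathbf x\|\le1$ and $y\langle\mathbf w^*,\mathbf x\rangle\ge\gamma>0$ almost surely for some unit vector $\mathbf w^*$. Then the expected error of the hard margin SVM is at most $\min(n,\gamma^{-2})/(m+1)$.*

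On $\mathcal P(\Gamma,\kappa)$ the SVM trained on $\mathbf x_i/\|\mathbf x_i\|$ therefore has expected error at most $1/M$. We compare it with two families of algorithms that use the vectors as given.

**Definition 2.** A *loss machine* returns a global minimiser of

$$\frac12\|\mathbf w\|^2+\sum_{i=1}^m\ell\left(v_i(\mathbf w)\right).\tag{2}$$

Here $\ell:\mathbb R\to\mathbb R\cup\{+\infty\}$ is arbitrary. It may depend on $m,n,\Gamma,\kappa$, but not on $\boldsymbol z$ or $\mathbf P$.

A *convex machine* returns a minimiser of least norm of

$$F(\mathbf v(\mathbf w))+\Omega(\|\mathbf w\|),\tag{3}$$

where $F$ is convex and invariant under permutations of its arguments, and $\Omega$ is non-decreasing. Both functions may take the value $+\infty$, and both may be chosen with knowledge of $\boldsymbol z$ and $\mathbf P$.

In either case we require that the stated minimiser exists and that the minimum is finite.

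Convex machines include hard and soft margin SVMs, regularised logistic regression and ridge regression, with any method of selecting their parameters. Loss machines include non-convex choices such as the ramp loss. Three machines that belong to both families will be of special interest. They are given by (2) with the following losses.

- The hard margin SVM has $\ell(v)=0$ for $v\ge1$.
- The analytic centre machine has $\ell(v)=-\ln v$ for $v>0$.
- The *truncated logarithmic machine* has $\ell(v)=\max(0,-\ln v)$ for $v>0$.

Each of these losses equals $+\infty$ outside the stated range.

## III. Analysis of Expansion Coefficients

By the representer theorem [16], the solutions of (2) and (3) are linear combinations of the training examples. For convex machines the coefficients have a further property: an example with a larger margin never receives a larger coefficient.

**Definition 3.** A vector $\mathbf w$ is *margin-ordered* on $\boldsymbol z$ if $\mathbf w=\sum_i\alpha_iy_i\mathbf x_i$ for real numbers $\alpha_i$ such that

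$$v_i(\mathbf w)>v_j(\mathbf w)\ \Rightarrow\ \alpha_i\le\alpha_j .$$

The next lemma is a form of Schur's condition in the theory of majorisation [17].

**Lemma 4.** *The output of every convex machine is margin-ordered.*

*Proof:* Let $\mathbf w$ be the output, let $\mathbf v:=\mathbf v(\mathbf w)$, and let $C$ be the convex hull of all permutations of $\mathbf v$. By symmetry and convexity, $F\le F(\mathbf v)$ on $C$. A shorter vector with margins in $C$ would therefore also minimise (3). Hence $\mathbf w$ minimises $\frac12\|\mathbf w'\|^2$ subject to $\mathbf v(\mathbf w')\in C$.

Since $C$ is a polytope, this problem has finitely many linear constraints and the Karush-Kuhn-Tucker conditions hold. They give $\mathbf w=\sum_i\alpha_iy_i\mathbf x_i$ with $\sum_i\alpha_i(v_i'-v_i)\ge0$ for all $\mathbf v'\in C$. Let $\mathbf v'$ be $\mathbf v$ with entries $i$ and $j$ exchanged. Then $(\alpha_i-\alpha_j)(v_j-v_i)\ge0$. ∎

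For upper bounds we use leave-one-out errors. Given a sample of size $m+1$, let $I$ be the set of indices $i$ such that the machine trained without example $i$ has a non-positive margin on that example. By exchangeability, the expected error after training on $m$ examples is

$$\mathbf E\,|I|/(m+1).\tag{4}$$

The following lemma is essentially from [14], [15]. We include its short proof.

**Lemma 5.** *Let $\ell$ be convex, non-increasing, lower semicontinuous and finite on $(1,\infty)$. On a linearly separable sample, (2) has a unique minimiser $\mathbf w$, and $\mathbf w=\sum_i\alpha_iy_i\mathbf x_i$ with $\alpha_i\ge0$ and $-\alpha_i\in\partial\ell(v_i(\mathbf w))$. For any such coefficients,*

$$i\in I\ \Rightarrow\ v_i(\mathbf w)\le\alpha_i\|\mathbf x_i\|^2 .$$

*Proof:* The objective is strongly convex and lower semicontinuous. A large multiple of a separating vector has all its margins in the interior of the domain of $\ell$. The expansion therefore follows from the sum and chain rules for subdifferentials [18, Theorems 23.8 and 23.9].

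Let primes refer to the solution without example $i$. Since $\partial\ell$ is monotone,

$$\|\mathbf w-\mathbf w'\|^2=\alpha_i(v_i-v_i')+\sum_{j\ne i}(\alpha_j-\alpha_j')(v_j-v_j')\le\alpha_i\|\mathbf x_i\|\,\|\mathbf w-\mathbf w'\| .$$

Thus $v_i-v_i'\le\alpha_i\|\mathbf x_i\|^2$, and $v_i'\le0$ for $i\in I$. ∎

## IV. A Minimax Margin Bound

Asymptotic statements refer to sequences of parameters along which

$$\Gamma\to0,\qquad\kappa\to\infty,\qquad M=m\Gamma^2\to\infty,\tag{5}$$

at arbitrary relative rates. By (1), $\Psi$ lies between $\frac12\min(\kappa/(4M),1/\sqrt M)$ and twice that value. Hence (5) implies $\Psi\to0$ and $M\Psi\to\infty$.

**Theorem 6.** *Assume (5) and $n/m^2\to\infty$. Then*

$$\inf_{\text{machines}}\ \sup_{\mathbf P\in\mathcal P(\Gamma,\kappa)}\mathbf E\,R[\mathbf w]=(1+o(1))\,\Psi ,$$

*whether the infimum is over loss machines or over convex machines. In both cases the truncated logarithmic machine attains this value. For convex machines the condition on $n$ can be weakened to $n/(m\Psi)\to\infty$.*

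*Proof:* The truncated logarithmic machine belongs to both families. By Theorem 10 its expected error is at most $\frac{\kappa}{\kappa-1}\Psi$.

For the lower bounds fix $0<\eta\le1/10$. If $n/(m\Psi)\to\infty$, then Theorem 13 eventually applies with $\psi=\Psi$. It provides one distribution on which, with probability $1-o(1)$, all margin-ordered vectors have error at least $(1-5\eta)\Psi$. By Lemma 4 this covers every convex machine. If $n/m^2\to\infty$, Theorem 14 gives the same conclusion for each loss machine on a distribution that depends on the loss, and its error terms do not depend on the loss. Letting $\eta\to0$ completes the proof. ∎

The hard distributions consist of rare long vectors and common short ones. Each rare vector has a coordinate of its own, so it can be fitted without learning anything about the others. The component shared by the rare vectors makes an obtuse angle with the common vectors. To classify unseen rare vectors correctly, a machine must therefore give the rare training examples the larger coefficients. Being long, they then also have the larger margins, which Definition 3 forbids. A non-convex loss can escape this conflict for one choice of the short length, but we show that it cannot do so for all choices.

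Up to constants, no limit is needed for convex machines. Let $\Gamma\le1/400$, $M\ge100$, $n\ge4003$ and $\kappa\ge1$. Then Theorem 13 with $\eta=1/10$ has success probability above $1/2$. Together with Theorems 1 and 10 it shows that the minimax expected error of convex machines is, within absolute constant factors,

$$\min\left(\frac nm,\ \frac\kappa M,\ \frac1{\sqrt M}\right).$$

## V. Case Studies

The three theorems of this section use the same hard distributions. Their proofs are at the end of the appendix.

### A. Support Vector and Analytic Centre Machines

**Theorem 7.** *Assume (5) and $n/m\to\infty$. The worst-case expected error of the hard margin SVM over $\mathcal P(\Gamma,\kappa)$ is $(1+o(1))\min(1,\kappa/(4M))$. That of the analytic centre machine is $(1+o(1))/\sqrt M$, both over $\mathcal P(\Gamma,\kappa)$ and over $\mathcal P(\Gamma,1)$.*

The unnormalised SVM is thus asymptotically minimax within our families for $\kappa\le2\sqrt M$. Beyond this point it keeps deteriorating. For $\kappa\ge4M$ its error can tend to one on a problem where the normalised SVM has expected error at most $1/M$. The analytic centre machine pays for its invariance with the slow rate even on normalised data.

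### B. Polynomial Kernels

The experiments in [2] use the kernel $k(x,\tilde x)=(\langle x,\tilde x\rangle+1)^p$. With this kernel, modest differences between the lengths of the inputs are enough for the lower bound.

**Theorem 8.** *Assume (5), fix $c<1$, and let the degree $p\ge1$ be arbitrary. There is a distribution of labelled inputs in a Euclidean space of suitable dimension with the following properties.*

1. *The quantity $\|x\|^2+1$ varies by a factor of at most $\kappa^{2/p}$.*
2. *In the feature space of $k$, the distribution is separable with normalised margin at least $\Gamma$.*
3. *With probability $1-o(1)$, every convex machine that uses $k$ has error at least $c\Psi$.*

For example, take $\kappa=2\sqrt M$ and $p\ge\log_2(4M)$. A factor of two in $\|x\|^2+1$ then forces an error of nearly $1/(2\sqrt M)$, whereas the SVM with the normalised kernel has expected error at most $1/M$.

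### C. When Normalising Does Harm

**Theorem 9.** *Let $\Gamma\to0$, $M\ge100$ and $n/m^2\to\infty$. There is a distribution in $\mathcal P(\Gamma,2)$ such that, with probability $1-o(1)$, the unnormalised hard margin SVM has error zero, while every convex machine trained on the normalised vectors has error at least $1/(8M)$.*

In this example the rare vectors are the short ones. The lengths then carry useful information, which normalisation discards.

## VI. Discussion and Conclusion

Theorem 6 supplies the lower bound behind the recommendation of [2]. In the regime (5) and in high dimension, the worst-case error of every machine in Definition 2 exceeds that of the normalised SVM by a factor of at least $(1-o(1))M\Psi$. For the best such machine the factor is at most $(4+o(1))M\Psi$, because Theorem 13 with $\kappa=1$ shows that the normalised SVM can have error $(1-o(1))/(4M)$. The worst-case gain from normalising is therefore of order $\min(\kappa,\sqrt M)$. Theorem 9 shows that this gain cannot be guaranteed for each distribution separately.

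The proof for convex machines uses nothing about the objective except the order it induces on the expansion coefficients. This is why model selection among convex machines does not help. Normalisation avoids the obstacle because it compares margins only after dividing by the lengths.

Our results have several limits. The upper bounds are in expectation, and the leading constant is identified only in the regime (5). We have not treated an unregularised offset, non-convex losses tuned on the sample, or iterative methods stopped before convergence. We also do not know whether the dimension $n\gg m^2$ in Theorem 14 can be lowered to that in Theorem 13.

## Appendix

We first prove the upper bounds. We then construct the hard distributions and analyse them for each family of machines.

### Leave-One-Out Bounds

**Theorem 10.** *For all $m$, $n$ and $\mathbf P\in\mathcal P(\Gamma,\kappa)$, the expected error is at most*

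1. *$\frac{\kappa}{\kappa-1}\Psi$ for the truncated logarithmic machine, if $\kappa>1$;*
2. *$\frac{(\kappa+1)^2}{4\kappa M}$ for the hard margin SVM;*
3. *$\frac1{\sqrt M}$ for the analytic centre machine.*

*Proof:* Apply Lemma 5 to a sample of size $m+1$. Taking inner products of the expansion with $\mathbf w$ and with $\mathbf w^*$ gives

$$\sum_i\alpha_iv_i=\|\mathbf w\|^2,\qquad\sum_i\alpha_i\|\mathbf x_i\|\le\frac{\|\mathbf w\|}{\Gamma}.\tag{6}$$

By (4) it suffices to bound $|I|/(m+1)$.

1\) Here $\alpha_i=1/v_i$ if $v_i<1$, $\alpha_i\in[0,1]$ if $v_i=1$, and $\alpha_i=0$ if $v_i>1$. So $\tau_i:=\alpha_iv_i$ satisfies $0\le\tau_i\le\min(1,\alpha_i)$. If $i\in I$, then $0<v_i\le\alpha_i\|\mathbf x_i\|^2\le\alpha_i$. This forces $\tau_i=1$, and hence $(\alpha_i\|\mathbf x_i\|)^2\ge\alpha_iv_i=1$. Therefore

$$\alpha_i\|\mathbf x_i\|\ge\frac{\tau_i}{\kappa}\quad(i\notin I),\qquad\alpha_i\|\mathbf x_i\|\ge\frac{\tau_i}{\kappa}+1-\frac1\kappa\quad(i\in I).$$

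Summing over $i$ and using (6), we obtain

$$\left(1-\frac1\kappa\right)|I|\le\frac{\|\mathbf w\|}{\Gamma}-\frac{\|\mathbf w\|^2}{\kappa}.$$

Since $\|\mathbf w\|^2=\sum_i\tau_i\le m+1$, the number $\theta:=\|\mathbf w\|/\sqrt{m+1}$ lies in $[0,1]$. By (1), the right-hand side is at most $(m+1)\Psi$.

2\) Here $v_i=1$ whenever $\alpha_i>0$. Thus $\sum_i\alpha_i=\|\mathbf w\|^2$ and $|I|\le\sum_i\alpha_i\|\mathbf x_i\|^2$. As in the proof of Kantorovich's inequality, we use $(1-\|\mathbf x_i\|)(\|\mathbf x_i\|-1/\kappa)\ge0$. With (6) it gives

$$|I|\le\left(1+\frac1\kappa\right)\frac{\|\mathbf w\|}{\Gamma}-\frac{\|\mathbf w\|^2}{\kappa}\le\frac{(\kappa+1)^2}{4\kappa\Gamma^2}.$$

3\) Here $\alpha_iv_i=1$ for all $i$. So $\|\mathbf w\|^2=m+1$, and $\alpha_i\|\mathbf x_i\|\ge1$ for $i\in I$. By (6), $|I|\le\sqrt{m+1}/\Gamma$. ∎

### Distributions with Two Lengths

All our machines, and their errors, depend on an example only through $y\mathbf x$. We specify the law of this vector, and the labels may be assigned in any way.

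Let $\Gamma\le1/4$, $2\sqrt\Gamma\le\rho\le1$, $r>0$ and $0<\varepsilon<1$. Define $h>0$ and $\sigma>0$ by

$$h:=\frac{\Gamma(1+\rho)}{\rho\sqrt{1-\Gamma}},\qquad\sigma^2:=1-\frac\Gamma{\rho^2}-h^2 .$$

This is possible because $\Gamma/\rho^2\le1/4$ and $h^2\le\Gamma/(1-\Gamma)\le1/3$. With probability $\varepsilon$ we draw a *rare* vector, and otherwise a *common* vector:

$$\begin{aligned}\text{rare:}\quad&y\mathbf x=\sqrt\Gamma\,\mathbf e_1+\sqrt{1-\Gamma}\,\mathbf f,\\ \text{common:}\quad&y\mathbf x=r\left(-\frac{\sqrt\Gamma}{\rho}\,\mathbf e_1+h\,\mathbf e_2+\sigma\,\mathbf g\right).\end{aligned}$$

The vector $\mathbf f$ is uniform on $K$ of the basis vectors $\mathbf e_4,\dots,\mathbf e_n$. There are two variants for $\mathbf g$.

- In the *paired* distribution, $K=n-3$ and $\mathbf g$ is uniform on $\{\mathbf e_3,-\mathbf e_3\}$.
- In the *scattered* distribution, $K=\lfloor(n-3)/2\rfloor$ and $\mathbf g$ is uniform on $K$ other vectors among $\mathbf e_4,\dots,\mathbf e_n$.

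Rare vectors have length $1$ and common vectors have length $r$. The unit vector $\mathbf w^*:=\sqrt\Gamma\,\mathbf e_1+\sqrt{1-\Gamma}\,\mathbf e_2$ satisfies $y\langle\mathbf w^*,\mathbf x\rangle=\Gamma\|\mathbf x\|$ for both kinds. Hence the distributions lie in $\mathcal P(\Gamma,\kappa)$ whenever $1/\kappa\le r\le1$.

For a weight vector $\mathbf w$ put

$$s:=\sqrt\Gamma\,w_1,\qquad q:=rh\,w_2,\qquad t:=q-\frac{rs}\rho .$$

Its margin is $s+\sqrt{1-\Gamma}\langle\mathbf w,\mathbf f\rangle$ on a rare vector and $t+r\sigma\langle\mathbf w,\mathbf g\rangle$ on a common vector. In particular, if $\mathbf w$ lies in the span of the sample, its margin on every unseen rare vector is $s$. In the scattered distribution its margin on every unseen common vector is then $t$.

We write $N$ for the number of rare training examples and define

$$Q:=\frac1{\rho rh^2},\qquad D:=\frac1\Gamma+\frac1{\rho^2h^2}.$$

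**Lemma 11.** *Let $\mathbf w=\sum_i\alpha_iy_i\mathbf x_i$. Let $A$ and $B$ be the sums of the coefficients of the rare and of the common training examples, respectively. Then*

$$B=\frac{q}{r^2h^2},\qquad A=\frac s\Gamma+Qq=Ds+Qt.\tag{7}$$

*If $s>0$ and $t>0$, then $t<q<A/Q$ and $N\ge1$, and some rare training example $i$ satisfies*

$$\alpha_i\ge\frac AN,\qquad v_i(\mathbf w)>(1-\Gamma)\frac AN.\tag{8}$$

*Proof:* We have $w_1=\sqrt\Gamma(A-rB/\rho)$ and $w_2=rhB$, which gives (7). Let $s,t>0$. Then $q>t>0$ and $A>Qq>0$, so $N\ge1$.

Group the rare training examples by their vector $\mathbf f$. In some group the average coefficient is at least $A/N$. The sum $T$ of the coefficients in that group is then at least $A/N$, and all its members have margin $s+(1-\Gamma)T$. A member with the largest coefficient satisfies (8). ∎

**Lemma 12.** *Let $\Gamma\le1/4$, $M\ge1$ and $\kappa\ge1$. There are $\rho\in[2\sqrt\Gamma,1]$ and $r\in[1/\kappa,1]$ such that*

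$$\frac1{r^2h^2}\le m,\qquad(1-2\sqrt\Gamma)\,m\Psi\le Q\le m\Psi.\tag{9}$$

*Proof:* With $Y:=\rho/(r(1+\rho))$ we have

$$\frac1{r^2h^2}=(1-\Gamma)\frac{Y^2}{\Gamma^2},\qquad Q=(1-\Gamma)\frac{Y}{(1+\rho)\Gamma^2}.\tag{10}$$

The first inequality in (9) thus holds whenever $Y\le\sqrt M$.

If $\kappa\le2\sqrt M$, take $\rho=1$ and $r=1/\kappa$. Then $Y=\kappa/2\le\sqrt M$ and $Q=(1-\Gamma)m\Psi$.

If $\kappa>2\sqrt M$, let $\rho_0:=\sqrt M/(\kappa-\sqrt M)<1$, so that $\Psi=1/((1+\rho_0)\sqrt M)$. Take

$$\rho:=\max(\rho_0,2\sqrt\Gamma),\qquad r:=\frac{\rho}{(1+\rho)\sqrt M}.$$

Then $1/\kappa\le r\le1$, $Y=\sqrt M$ and $Q=(1-\Gamma)\frac{1+\rho_0}{1+\rho}\,m\Psi$. The claim follows from $1+\rho_0\le1+\rho\le(1+\rho_0)(1+2\sqrt\Gamma)$ and $(1-\Gamma)/(1+2\sqrt\Gamma)\ge1-2\sqrt\Gamma$. ∎

### A Lower Bound for Margin-Ordered Classifiers

**Theorem 13.** *Let $0<\eta<1/5$, $\Gamma\le\eta^2/4$, $M\ge\eta^{-2}$, $\kappa\ge1$ and $n\ge4$. Put $\psi:=\min(\Psi,\eta(n-3)/m)$. There is a distribution in $\mathcal P(\Gamma,\kappa)$ such that, with probability at least $1-3\exp(-\eta^2m\psi/2)$, every margin-ordered $\mathbf w$ satisfies*

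$$R[\mathbf w]\ge(1-5\eta)\,\psi .$$

*Proof:* Take the paired distribution with $\rho,r$ from Lemma 12 and $\varepsilon:=(1-4\eta)\psi$. Note that $\varepsilon\le\psi\le1/\sqrt M\le\eta$. Let $m_0$ be the smaller of the numbers of copies of the two common vectors in the sample. Consider the event

$$N\le(1-3\eta)m\psi,\qquad 2m_0\ge(1-2\eta)m .$$

For $a\ge\mathbf EN$ the Chernoff bound gives $\mathbf P(N\ge a)\le\exp(-(a-\mathbf EN)^2/(2a))$. So the first condition fails with probability at most $\exp(-\eta^2m\psi/2)$. By Hoeffding's inequality the second fails with probability at most $2\exp(-\eta^2m/2)$. The event therefore has the stated probability. On it, (9) and $2\sqrt\Gamma\le\eta$ give

$$N\le(1-2\eta)Q\le\min\left(1-\Gamma,\frac{2m_0}m\right)Q.\tag{11}$$

Let $\mathbf w$ be margin-ordered, with coefficients $\alpha_i$ as in Definition 3. We claim that $s\le0$ or $t\le0$.

Suppose that both are positive. Write $B=B_++B_-$, where $B_\pm$ sums the coefficients of the common examples with $\mathbf g=\pm\mathbf e_3$. By symmetry we may assume $B_-\le B_+$. Then $w_3=r\sigma(B_+-B_-)\ge0$, so the examples with $\mathbf g=-\mathbf e_3$ have margin at most $t$. Their coefficients sum to at most $B/2$, and $0<B\le mq$ by (7) and (9). One of them, say $j$, therefore satisfies

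$$\alpha_j\le\frac{mq}{2m_0}<\frac{mA}{2m_0Q}\le\frac AN,\qquad v_j(\mathbf w)\le t<\frac AQ\le(1-\Gamma)\frac AN,$$

where we used Lemma 11 and (11). The rare example in (8) has both a strictly larger coefficient and a strictly larger margin. This contradicts Definition 3 and proves the claim.

If $t\le0$, one of the two common vectors has a non-positive margin, and $R[\mathbf w]\ge(1-\varepsilon)/2\ge\psi$. If $s\le0$, all unseen rare vectors are misclassified. Since $N\le m\psi\le\eta K$, we then have $R[\mathbf w]\ge(1-\eta)\varepsilon\ge(1-5\eta)\psi$. ∎

### A Lower Bound for Arbitrary Loss Functions

For a non-convex loss, a minimiser of (2) need not be margin-ordered. Instead we compare minimisers belonging to *different* distributions, which are linked only by their common loss function.

**Theorem 14.** *Fix $0<\eta\le1/10$, and assume (5) and $n/m^2\to\infty$. From some point in the sequence on, the following holds for every $\ell:\mathbb R\to\mathbb R\cup\{+\infty\}$. There is a distribution in $\mathcal P(\Gamma,\kappa)$ such that, with probability $1-o(1)$, every global minimiser of (2) with a finite objective value has error at least $(1-5\eta)\Psi$. The $o(1)$ term does not depend on $\ell$.*

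*Proof:* All asymptotic estimates below are uniform in $\ell$ and in the indices $j,k$.

*The distributions.* Take $\rho,r,Q$ from Lemma 12 and put $L:=\Gamma^2Q$. By (9), $L\to\infty$ and $Q/m\to0$. Since $\rho h\ge\Gamma$,

$$r\le\frac r\rho=\frac1{Q\rho^2h^2}\le\frac1L.\tag{12}$$

Let $\xi_j:=(1-\eta)^j$, and let $J$ be the first index with $\xi_J\le1/(8\sqrt L)$. Then $\xi_J\ge1/(9\sqrt L)$. For $0\le j\le J$ let $\mathbf P_j$ be the scattered distribution with $\varepsilon:=(1-4\eta)Q/m$ and with common vectors of length $r_j:=r/\xi_j$. By (12), eventually $r\le r_j\le1$, so $\mathbf P_j\in\mathcal P(\Gamma,\kappa)$. Lemma 11 applies to $\mathbf P_j$ with $r_j$ in place of $r$, with $\xi_jQ$ in place of $Q$, and with the same $D$.

Call a sample *typical* if its $m$ vectors are distinct and $Q/2\le N\le(1-3\eta)Q$. This event has the same probability under every $\mathbf P_j$. That probability tends to one, because $K/m^2\to\infty$ and $Q\to\infty$.

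Every minimiser lies in the span of the sample. If it has $s\le0$ or $t\le0$, it misclassifies all unseen vectors of one kind. Its error is then at least $\varepsilon(1-m/K)$, which eventually exceeds $(1-5\eta)\Psi$. It therefore suffices to refute the following assumption: *for every $j\le J$, some typical sample from $\mathbf P_j$ has a minimiser $\mathbf w_j$ of finite value with $s_j>0$ and $t_j>0$.* From now on a subscript $j$ or $k$ refers to the distribution.

*Two coefficients and two margins.* Once the first two coordinates of $\mathbf w_j$ are fixed, (2) splits into one-dimensional problems, one for each training example. These problems are identical within each kind of example. We may thus assume, without changing $s_j$ or $t_j$, that $\mathbf w_j$ uses the same solution throughout each kind. The modified vector is still a minimiser and so lies in the span of the sample. Its rare examples share one coefficient $\alpha_j=A_j/N_j$, and its common examples share one coefficient $\beta_j=B_j/(m-N_j)$. Both are positive by Lemma 11. The margins of the rare and the common training examples are, respectively,

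$$u_j:=s_j+(1-\Gamma)\alpha_j,\qquad c_j:=t_j+r_j^2\sigma^2\beta_j .$$

Define

$$\nu_j:=\frac D{N_j},\qquad\mu_j:=\frac1{r_j^2h^2(m-N_j)},\qquad\alpha^*:=\max_{j\le J}\alpha_j .$$

From $1/(4\Gamma^2)\le D\le1/\Gamma^2$ and (9) we obtain

$$\frac1{4L}\le\nu_j\le\frac2L,\qquad\mu_j\le(1+o(1))\,\xi_j^2.\tag{13}$$

Lemma 11 gives $\beta_j=\mu_jq_j$, $\nu_js_j\le\alpha_j$ and $t_j<q_j\le(1-3\eta)\alpha_j/\xi_j$. Moreover $r_j^2\mu_j\le(1+o(1))r^2=o(1)$. Hence, eventually,

$$c_j\le(1-2\eta)\frac{\alpha^*}{\xi_j},\qquad\beta_j\le\xi_j\alpha^*.\tag{14}$$

*Eliminating the loss.* The vector $\mathbf d:=\mathbf e_1/\sqrt\Gamma+\mathbf e_2/(\rho h)$ has margin $1$ on rare vectors, margin $0$ on common vectors, and squared norm $D$. Comparing $\mathbf w_k$ with $\mathbf w_k-\Delta\mathbf d$ in (2), and dividing by $N_k$, shows that for all $\Delta>0$

$$\ell(u_k-\Delta)-\ell(u_k)\ge\alpha_k\Delta-\tfrac12\nu_k\Delta^2 .$$

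The vector $\mathbf e_2/(r_jh)$ has margin $0$ on rare vectors and margin $1$ on the common vectors of $\mathbf P_j$. Adding $\Delta$ times this vector to $\mathbf w_j$ shows in the same way that

$$\ell(c_j+\Delta)-\ell(c_j)\ge-\beta_j\Delta-\tfrac12\mu_j\Delta^2 .$$

The values $\ell(u_k)$ and $\ell(c_j)$ are finite. If $c_j<u_k$, we can therefore add the two inequalities with $\Delta=u_k-c_j$. The loss cancels, and we obtain, for all $j$ and $k$,

$$c_j<u_k\ \Rightarrow\ \alpha_k\le\beta_j+\tfrac12(\nu_k+\mu_j)(u_k-c_j).\tag{15}$$

*A bound on the rare margins.* We next show that, for all $k$,

$$s_k\le u_k\le9\sqrt L\,\alpha^*.\tag{16}$$

If $u_k\le c_J$, this follows from (14). Otherwise apply (15) with $j=J$. By (13), $\mu_J\le\nu_k/2$, so

$$\nu_k(u_k-\alpha^*)\le\nu_ks_k\le\alpha_k\le\xi_J\alpha^*+\tfrac34\nu_ku_k .$$

Thus $u_k\le4\alpha^*+4\xi_J\alpha^*/\nu_k\le(4+2\sqrt L)\alpha^*$, which proves (16).

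By (12) and (13), $\mu_jr_j/\rho\le2/L$. With (16) this yields

$$\beta_j=\mu_j\left(t_j+\frac{r_js_j}\rho\right)\le\mu_jc_j+o(1)\,\alpha^*,\qquad\nu_ku_k=o(1)\,\alpha^*.\tag{17}$$

*The contradiction.* Choose $k$ with $\alpha_k=\alpha^*$. By (14), $c_0\le(1-2\eta)\alpha^*<(1-\Gamma)\alpha^*<u_k$. Let $j$ be the largest index with $c_j<u_k$. Then (15) and (17) give

$$(1-o(1))\,\alpha^*\le\mu_jc_j+\tfrac12\mu_j(u_k-c_j)\le\mu_ju_k.\tag{18}$$

If $j=J$, then $\mu_ju_k=o(1)\,\alpha^*$ by (13) and (16). If $j<J$, then $u_k\le c_{j+1}$, and (13) and (14) give

$$\mu_ju_k\le(1+o(1))\,\xi_j^2\,\frac{(1-2\eta)\alpha^*}{\xi_{j+1}}\le(1+o(1))\,\frac{1-2\eta}{1-\eta}\,\alpha^* .$$

Since $\alpha^*>0$, both cases eventually contradict (18). ∎

### Proofs for the Case Studies

*Proof of Theorem 7:* The upper bounds follow from Theorem 10.

For the SVM, fix $0<\eta<1$. Take the paired distribution with $\rho=1$, $r=1/\kappa$ and $\varepsilon=(1-\eta)\min(1,\kappa/(4M))$. By (10), $Q=(1-\Gamma)\kappa/(4\Gamma^2)$. With probability $1-o(1)$ both common vectors occur in the sample and $N\le(1-\Gamma)Q$. Averaging the constraints of the two common vectors gives $t\ge1$.

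Suppose that $s>0$. The example in (8) then has a positive coefficient and a margin greater than $(1-\Gamma)A/N\ge A/Q>t\ge1$. This is impossible, because support vectors have margin $1$. Hence $s\le0$, and the error is at least $\varepsilon(1-m/K)$. Now let $\eta\to0$.

For the analytic centre machine, apply Theorem 13 with $M$ in place of $\kappa$, so that $\Psi=1/\sqrt M-1/M$. Rescaling individual feature vectors changes its objective only by an additive constant. Its error is therefore the same on the normalised distribution, which lies in $\mathcal P(\Gamma,1)\subseteq\mathcal P(\Gamma,\kappa)$. ∎

*Proof of Theorem 8:* Choose $0<\eta\le1/10$ with $1-5\eta\ge c$. Take the distribution $\mathbf P_0$ from the proof of Theorem 14, with $K=m^3$.

On a typical sample, suppose that a margin-ordered vector has $s,t>0$. Then $t<q<(1-3\eta)A/N$. The smallest coefficient of a common example is at most $B/(m-N)\le(1+o(1))q$. Since $r\to0$, the margin of that example is also at most $(1+o(1))q$. Together with (8) this eventually contradicts Definition 3. So $s\le0$ or $t\le0$, and the error is eventually at least $c\Psi$.

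It remains to realise $\mathbf P_0$ with the kernel $k$. Label the rare vectors $+1$ and the common vectors $-1$, and let $\mathbf G$ be the Gram matrix of the $2K$ feature vectors. The cosines between distinct feature vectors are

$$g_{11}=\Gamma,\qquad g_{22}=\frac\Gamma{\rho^2}+h^2,\qquad g_{12}=\frac\Gamma\rho$$

for two rare vectors, two common vectors and a mixed pair, respectively. They lie in $(0,1)$ and satisfy $g_{12}^2\le g_{11}g_{22}$, and so do their $p$th roots. The entrywise $p$th root of the cosine matrix is thus the sum of a positive semidefinite block-constant matrix and a positive diagonal matrix. Consequently the entrywise $p$th root $\mathbf H$ of $\mathbf G$ is positive definite.

For large $\lambda$ the matrix with entries $\lambda H_{ab}-1$ is also positive definite. It is therefore the Gram matrix of inputs $x_a\in\mathbb R^{2K}$. These satisfy $k(x_a,x_b)=\lambda^pG_{ab}$, and $\|x_a\|^2+1$ varies by the factor $r^{-2/p}\le\kappa^{2/p}$. Their feature vectors agree with those of $\mathbf P_0$ up to an isometry of the span and a common scale factor. Neither operation affects the attainable normalised margin or the errors of margin-ordered classifiers. Lemma 4 completes the proof. ∎

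*Proof of Theorem 9:* Take the paired distribution with $\rho=1$, $r=2$ and $\varepsilon=0.6/(4M)$. After halving all vectors, which does not affect the decisions of the SVM, it lies in $\mathcal P(\Gamma,2)$. Its normalised version is the distribution used in Theorem 13 for $\kappa=1$ and $\eta=1/10$. There $m\psi=1/(4\Gamma^2)\to\infty$, which gives the lower bound $1/(8M)$.

Now consider the SVM for $r=2$. By (10), $Q\le1/(8\Gamma^2)$, whereas $\mathbf EN=0.15/\Gamma^2$. With probability $1-o(1)$ both common vectors occur in the sample, the rare examples are distinct, and $N>Q$. The SVM has $w_3=0$, because setting $w_3$ to zero preserves its constraints.

Suppose that $s\le0$. The constraint $s+(1-\Gamma)\alpha_i\ge1$ then gives $\alpha_i\ge1$ for each rare example, so $A\ge N$. By (7), $q>0$ and $B>0$. Some common example is thus a support vector, and $t=1$. But then (7) gives $A=Ds+Q\le Q<N$, a contradiction. Hence $s>0$. The unseen rare vectors are therefore classified correctly, and all other vectors of the distribution occur in the sample. ∎
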